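# How Many Degrees of Freedom Does SVR Have? A Sharp Comparison with Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The degrees of freedom of Support Vector Regression (SVR) are known to equal the number $m$ of marginal support vectors. The size of this random integer is studied for an arbitrary kernel, arbitrary inputs and any sample size. If the noise density is bounded by $\rho$, then $E[m]\le 2d$, where $d$ denotes the degrees of freedom of kernel ridge regression with ridge parameter $1/(2C\rho)$. The constant 2 is attained. The inequality extends to all factorial moments of $m$, and it has a version for every convex loss. For symmetric log-concave noise, a lower bound of the same order holds in mean and with exponentially high probability, provided that the tube width and the bias are not large compared with the noise. Finally, an example shows that $m/d$ need not concentrate around a constant.

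**Keywords:** support vector regression, degrees of freedom, effective dimension, marginal support vectors, reproducing kernel Hilbert spaces

## 1. Introduction

An SVR fit leaves each datum inside the $\varepsilon$-tube, outside it, or exactly on its boundary. The data of the last kind are the marginal support vectors. Dinuzzo et al. (2007) and Gunter and Zhu (2007) showed that their number $m$ is the trace of the sensitivity matrix $\partial\hat y/\partial y$. With $\ell$ data and Gaussian noise of variance $\sigma^2$, the optimism is therefore $2\sigma^2E[m]/\ell$, which leads to a $C_p$ statistic. The number of interpolated data plays the same role in penalized quantile regression (Koenker et al., 1994; Li et al., 2007).

These results count the degrees of freedom once the fit has been computed, but they do not say how many there will be. Dinuzzo et al. (2007, Section 5.3) explore by simulation how the resulting optimism estimate varies with the noise. For ridge regression, by contrast, the degrees of freedom are an explicit function of the kernel spectrum. It is natural to ask whether the spectrum also determines how many data lie exactly on the boundary of the tube.

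Most sparsity results concern the total number of support vectors, which under noise is typically proportional to $\ell$ (Steinwart, 2003; Steinwart and Christmann, 2008). Less is known about the marginal ones. In linear quantile regression, a basic solution generically interpolates as many data as there are parameters (Koenker and Bassett, 1978), but this count is uninformative for a kernel of full rank. For classification, Hsu et al. (2021) give conditions under which every datum lies on the margin. For smooth losses, M-type splines are asymptotically equivalent to least squares splines (Cox, 1983), which suggests a comparison with ridge regression.

The closest finite-sample result appears to be that of Gibbs et al. (2025), who need to control interpolation in conformal prediction. They consider quantile regression with a bounded kernel, a penalty $\mu\|f\|^2$ added to the average loss, and a bounded conditional density. Their stability argument gives a bound of order $\mu^{-1}\log\ell$ on the expected number of interpolated data. It allows an unpenalized linear term, which is not considered here, but it does not exploit the decay of the spectrum.

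The present paper answers the question from both sides. Let $K$ be the Gram matrix, $C$ the regularization parameter and $\rho$ a bound on the noise density. The upper bound is

$$E[m]\le 2d,\qquad d=\operatorname{tr}\Big[K\Big(K+\frac{1}{2C\rho}I\Big)^{-1}\Big].$$

It holds for every positive definite $K$, every true function and every $\varepsilon$, and the errors need not be independent. It is a special case of a result on convex losses (Theorem 1), and it extends to all factorial moments (Theorem 2). Its constant is sharp.

For symmetric log-concave noise, the lower bound is $E[m]\ge d_0/8$, where $d_0$ is a weighted version of $d$. It comes with an exponential tail bound (Theorem 3). For pure noise and $\varepsilon=0$, the two results read $d/8\le E[m]\le 2d$ for every kernel. Neither proof linearizes the estimator or requires small leverages.

Section 2 fixes the notation. The upper bounds are derived in Section 3 and the lower bounds in Section 4. Section 5 contains examples on sharpness, fluctuations and the effect of the noise level, and Section 6 concludes.

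## 2. Preliminaries

Given fixed inputs $x_1,\dots,x_\ell$ and outputs $y_i=f^0(x_i)+v_i$, consider

$$\hat f=\arg\min_{f\in\mathcal H}\Big(C\sum_{i=1}^{\ell}V(y_i-f(x_i))+\frac12\|f\|_{\mathcal H}^2\Big).\tag{1}$$

Here $V:\mathbb R\to\mathbb R$ is convex, and $\mathcal H$ is a reproducing kernel Hilbert space whose Gram matrix $K=[K(x_i,x_j)]$ is positive definite. The true function $f^0$ is arbitrary. SVR corresponds to $V_\varepsilon(r)=\max\{|r|-\varepsilon,0\}$ with $\varepsilon\ge0$.

By the quantitative representer theorem (Steinwart, 2003; De Vito et al., 2004), the vector of predictions is $\hat y=Ka$, where $a$ is the unique solution of

$$a_i\in C\,\partial V(r_i),\qquad r=y-Ka.\tag{2}$$

Since $\partial V$ is monotone, the solutions for two data vectors $y,y'$ satisfy

$$(a_j-a_j')(r_j-r_j')\ge0\qquad\text{for every }j.\tag{3}$$

Summing over $j$ gives

$$(a-a')^TK(a-a')\le(a-a')^T(y-y').\tag{4}$$

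Hence $a$ is a Lipschitz function of $y$. The sensitivity matrices and the degrees of freedom

$$A=\frac{\partial a}{\partial y},\qquad J=\frac{\partial\hat y}{\partial y}=KA,\qquad q=\operatorname{tr}J$$

are therefore defined almost everywhere.

For SVR, let $M=\{i:|r_i|=\varepsilon\}$, let $\bar M$ be its complement, and put $m=\#M$. With the indices of $M$ listed first, for almost every $y$,

$$A=\begin{pmatrix}K_{MM}^{-1}&0\\0&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\K_{\bar MM}K_{MM}^{-1}&0\end{pmatrix},\qquad q=m.\tag{5}$$

This is the content of Propositions 1 and 2 of Dinuzzo et al. (2007). Indeed, the positions of the residuals relative to $\pm\varepsilon$ split the data space into finitely many convex sets, on each of which $r_M$ and $a_{\bar M}$ are constant.

For $\lambda>0$, the hat matrix and the degrees of freedom of ridge regression are

$$H_\lambda=K(K+\lambda I)^{-1},\qquad d(\lambda)=\operatorname{tr}H_\lambda .$$

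The matrix $H_\lambda$ commutes with $K$, and

$$K(I-H_\lambda)^2=\lambda(H_\lambda-H_\lambda^2).\tag{6}$$

The following case of the area formula (Evans and Gariepy, 1992) will be used twice. If a locally Lipschitz map between Euclidean spaces of equal dimension is injective on a measurable set, then the integral of its absolute Jacobian determinant over that set is the volume of the image.

## 3. Sensitivity Analysis and Upper Bounds

A general convex loss is considered first. The fact that (3) holds coordinate by coordinate restricts the columns of $A$.

**Lemma 1** *Wherever $a$ is differentiable, $u^TA^TKAu\le u^TAu$ for all $u\in\mathbb R^\ell$, and*

$$A_{ii}\ge0,\qquad 0\le J_{ii}\le1,\qquad (A^TKA)_{ii}\le A_{ii}J_{ii}.\tag{7}$$

**Proof.** Take $y'=y+tu$ in (3), divide by $t^2$ and let $t\to0$. Then

$$(Au)_j\,(u-Ju)_j\ge0\qquad\text{for every }j.\tag{8}$$

Summation over $j$ gives the first claim. Now let $u$ be the $i$-th coordinate vector. For $j\ne i$, (8) says that $A_{ji}J_{ji}\le0$, so that

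$$0\le(A^TKA)_{ii}=\sum_jA_{ji}J_{ji}\le A_{ii}J_{ii}.$$

The first claim also shows that $A_{ii}\ge0$. If $A_{ii}=0$, it shows that the $i$-th column of $A$ vanishes, and hence $J_{ii}=0$. If $A_{ii}>0$, the last display gives $J_{ii}\ge0$, and (8) with $j=i$ gives $J_{ii}\le1$. ■

In the next statement, $V''$ is the second derivative of $V$ in the sense of measures.

**Theorem 1** *Assume one of the following:*

*(i) Given the other errors, each $v_i$ has a density bounded by $\rho$, and the slopes of $V$ lie in an interval of length $L$. In this case put $w=CL\rho$.*

*(ii) The errors are independent with a common bounded unimodal density $p$, and $w=C\sup_t\int p(r+t)\,V''(dr)$ is finite.*

*Then, for every $\lambda>0$,*

$$E[q]\le\Big(\sqrt{\operatorname{tr}H_\lambda^2}+\sqrt{w\lambda\operatorname{tr}(H_\lambda-H_\lambda^2)}\Big)^2\le(1+w\lambda)\,d(\lambda).\tag{9}$$

*In particular, $E[q]\le2\,d(1/w)$ when $w>0$.*

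**Proof.** The first step is to show that

$$E[A_{ii}]\le w.\tag{10}$$

Fix all data except $y_i$. By (4), $a_i$ is a nondecreasing Lipschitz function of $y_i$. In case (i) its values lie in an interval of length $CL$. Thus $\int A_{ii}\,dy_i\le CL$, and (10) follows.

In case (ii), let $p_i$ be the density of $y_i$ and let $c$ be a mode of $p_i$. For almost every choice of the other data, Lemma 1 shows that $r_i$ is a nondecreasing 1-Lipschitz function of $y_i$. With $t=c-r_i(c)$, the point $r_i(y_i)+t$ therefore lies between $c$ and $y_i$. Hence $p_i(y_i)\le p_i(r_i(y_i)+t)$.

By (2), while $r_i$ remains in an interval $[s,s']$, the coefficient $a_i$ increases by at most $CV''([s,s'])$. So the image of the measure $A_{ii}\,dy_i$ under $r_i$ is dominated by $CV''$, and

$$\int p_i(y_i)A_{ii}\,dy_i\le C\int p_i(r+t)\,V''(dr)\le w .$$

This proves (10).

Next, write $H=H_\lambda$, $N=K(I-H)^2$ and $\Pi=K^{1/2}AK^{1/2}$, so that $\operatorname{tr}\Pi=q$. Applying the first claim of Lemma 1 to the columns of $K^{1/2}$ gives $\|\Pi\|_F^2\le q$, where $\|\cdot\|_F$ is the Frobenius norm. Consequently,

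$$\operatorname{tr}(H\Pi)\le\sqrt q\,\sqrt{\operatorname{tr}H^2}.$$

The remaining part of the trace is $\operatorname{tr}((I-H)\Pi)$. It is the sum over $i$ of the inner products between the $i$-th columns of $(I-H)K^{1/2}$ and $K^{1/2}A$. The squared norms of these columns are $N_{ii}$ and $(A^TKA)_{ii}$. By (7) and the Cauchy–Schwarz inequality,

$$\operatorname{tr}((I-H)\Pi)\le\sum_i\sqrt{N_{ii}A_{ii}J_{ii}}\le\sqrt q\,\Big(\sum_iN_{ii}A_{ii}\Big)^{1/2}.$$

Adding the two estimates yields

$$\sqrt q\le\sqrt{\operatorname{tr}H^2}+\Big(\sum_iN_{ii}A_{ii}\Big)^{1/2}.$$

Take $L^2$ norms and use (10) and (6) to obtain the first inequality in (9). The second is again the Cauchy–Schwarz inequality. ■

**Remark 1** *In case (ii), $w/C$ is the largest curvature of the expected loss. For $V(r)=r^2/2$ one has $w=C$ and $q=d(1/w)$ exactly. For SVR with Gaussian noise and $\varepsilon\le\sigma$, one has $w=2Cp(\varepsilon)$. When $\operatorname{tr}H_{1/w}^2$ is close to $\operatorname{tr}H_{1/w}$ in ratio, the first inequality in (9) improves the factor 2 to nearly 1.*

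**Remark 2** *Consider quantile regression with penalty $\mu\|f\|_{\mathcal H}^2$ added to the average loss. Then $L=1$, $C=1/(2\mu\ell)$, and $q$ is the number of interpolated data, by the argument given for (5). Suppose that the pairs $(x_i,y_i)$ are i.i.d. with conditional output density at most $\rho$, and that the kernel is bounded, with $K$ almost surely positive definite. Let $T$ be its integral operator and $\mathcal N(\mu)=\operatorname{tr}[T(T+\mu)^{-1}]$ its effective dimension (Caponnetto and De Vito, 2007). Conditioning on the inputs, and using the concavity of this trace in $T$, gives*

$$E[q]\le2\,\mathcal N(2\mu/\rho).$$

*This is $O(\mu^{-1/(2s)})$ when the eigenvalues decay as $j^{-2s}$ with $s>1/2$, and $O(\log(1/\mu))$ when they decay geometrically. The stability bound recalled in Section 1 is of order $\mu^{-1}\log\ell$.*

From now on, $V=V_\varepsilon$ and

$$w=2C\rho,\qquad d=d(1/w).$$

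To control the whole upper tail of $m$, estimate (10) is extended to principal minors. An empty determinant is taken to be 1.

**Lemma 2** *Under assumption (i) of Theorem 1, $E[\det A_{SS}]\le w^{\#S}$ for every index set $S$.*

**Proof.** The density of $y_i$ given some of the other data is an average of its densities given all of them, so it is at most $\rho$. By the chain rule, the density of $y_S$ given the remaining data is at most $\rho^{\#S}$.

Fix the remaining data and consider the Lipschitz map $y_S\mapsto a_S\in[-C,C]^S$. If two distinct points have the same image, the right-hand side of (4) vanishes, so they have the same full vector $a$. By (2), the data vectors with a prescribed $a$ form a convex set. The map is therefore constant on the segment joining the two points, and cannot have a nonsingular derivative at either of them.

Thus the map is injective on the set where its derivative exists and is nonsingular. The area formula gives $\int\det A_{SS}\,dy_S\le(2C)^{\#S}$, which proves the claim. ■

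Let $e_k(B)$ denote the sum of the principal minors of order $k$ of a matrix $B$. Equivalently, it is the $k$-th elementary symmetric function of the eigenvalues.

**Theorem 2** *Under assumption (i) of Theorem 1, for every $\lambda>0$ and $k=1,\dots,\ell$,*

$$E\binom mk\le(1+w\lambda)^k\,e_k(H_\lambda).\tag{11}$$

*Consequently, for $s\ge0$ and $x>0$,*

$$E[(1+s)^m]\le\det(I+2sH_{1/w}),\qquad \Pr\Big(m>2d+2\sqrt{dx}+\frac x3\Big)\le e^{-x}.\tag{12}$$

**Proof.** Let $H$, $N$ and $\Pi$ be as in the proof of Theorem 1. By (5), $A$ is symmetric and $AKA=A$, so $\Pi$ is an orthogonal projector of rank $m$. Introduce the $\ell\times2\ell$ matrices

$$X=\begin{pmatrix}K^{1/2}A&\Pi\end{pmatrix},\qquad Y=\begin{pmatrix}(I-H)K^{1/2}&H\end{pmatrix}.$$

The matrix $Y$ is deterministic, and $XY^T=\Pi$.

A choice of $k$ columns is a pair $\Gamma=(S,T)$ with $\#S+\#T=k$, where $S$ refers to the first block and $T$ to the second. Write $|X_\Gamma|^2=\det(X_\Gamma^TX_\Gamma)$, and similarly for $Y$. The matrices $XY^T$ and $Y^TX$ have the same nonzero eigenvalues. Hence, by the Cauchy–Binet formula and the Cauchy–Schwarz inequality,

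$$\binom mk=e_k(Y^TX)=\sum_\Gamma\det(Y_\Gamma^TX_\Gamma)\le\sum_\Gamma|X_\Gamma|\,|Y_\Gamma|.\tag{13}$$

If $S\not\subseteq M$, then $X_\Gamma$ has a zero column. In this case put $c_\Gamma=0$.

If $S\subseteq M$, the columns of $K^{1/2}A$ indexed by $S$ lie in the range of $\Pi$ and have the nonsingular Gram matrix $A_{SS}$. Let $\Pi_S$ be the orthogonal projector onto the orthogonal complement of their span within that range. It has rank $m-\#S$. In this case put $c_\Gamma=\det(\Pi_S)_{TT}$.

By the Schur complement formula, in both cases

$$|X_\Gamma|^2=c_\Gamma\det A_{SS}.$$

The principal minors of order $j$ of a projector of rank $n$ add up to $\binom nj$. Therefore, with $t=w\lambda$,

$$\sum_\Gamma t^{\#S}c_\Gamma=\sum_jt^j\binom mj\binom{m-j}{k-j}=(1+t)^k\binom mk .$$

Applying the Cauchy–Schwarz inequality to (13) gives

$$\binom mk^2\le(1+t)^k\binom mk\sum_\Gamma t^{-\#S}\det A_{SS}\,|Y_\Gamma|^2 .$$

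Cancel one factor $\binom mk$; the resulting inequality is trivial when that factor is zero. Taking expectations and using Lemma 2,

$$E\binom mk\le(1+t)^k\sum_\Gamma\lambda^{-\#S}|Y_\Gamma|^2=(1+t)^k\,e_k(\lambda^{-1}N+H^2).$$

By (6), $\lambda^{-1}N+H^2=H$. This proves (11).

Finally, take $\lambda=1/w$, multiply (11) by $s^k$ and sum over $k\ge0$. This gives the first bound in (12), which is at most $e^{2sd}$. Hence, for $0\le\theta<3$,

$$\log E[e^{\theta(m-2d)}]\le2d(e^\theta-1-\theta)\le\frac{d\,\theta^2}{1-\theta/3}.$$

The tail estimate is the Chernoff bound associated with this inequality (Boucheron et al., 2013, Section 2.4). ■

**Remark 3** *Draw a set $S$ with probability proportional to $\det(K_{SS}/\lambda)$. Then $E\binom{\#S}{k}=e_k(H_\lambda)$, and such determinantal samples are known to reproduce ridge regression on average (Fanuel et al., 2021). Theorem 2 thus has the following reading. If each marginal vector is retained independently with probability $1/2$, no factorial moment of the retained count exceeds that of the determinantal sample with $\lambda=1/w$.*

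## 4. Lower Bounds via a Change of Variables

In this section the errors are independent with a common symmetric log-concave density $p$, and $\rho=p(0)$. Gaussian, Laplace, logistic and uniform errors are included. Write $H=H_{1/w}$.

A lower bound cannot involve $d$ alone. Indeed, $m=0$ when the tube is wide enough, and also when the data are so large that every coefficient saturates. To account for both effects, let $f^*$ minimize the expectation of the cost in (1), and define

$$b_i=f^*(x_i)-f^0(x_i),\qquad \pi_i=\Pr\big(|v_i|>\max\{\varepsilon,|b_i|\}\big),\qquad d_0=\sum_{i=1}^\ell\pi_i^2H_{ii}.$$

Thus $d_0$ is comparable with $d$ when the tube width and the biases $b_i$ are within the bulk of the noise distribution. If $f^0=0$, then $f^*=0$ and $d_0=\Pr(|v_1|>\varepsilon)^2\,d$.

Multiplying $y$ and $\varepsilon$ by $2\rho$, dividing $a$ by $C$ and multiplying $K$ by $w$ leaves $m$, $H$ and the $\pi_i$ unchanged. In the next two lemmas it is therefore assumed that

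$$C=1,\qquad\rho=\tfrac12,\qquad H=(K^{-1}+I)^{-1}.$$

Let $\psi(r)=1_{\{r>\varepsilon\}}+1_{\{r>-\varepsilon\}}-1$, which equals $V_\varepsilon'(r)$ away from the kinks. The optimality condition for $f^*$ says that its coefficients are $a_i^*=E[\psi(v_i-b_i)]$. Define

$$g_i(v,t)=V_\varepsilon(v-b_i)-V_\varepsilon(v-b_i-t)-a_i^*t .$$

Let $\Delta$ be the cost (1) at $f^*$ minus the cost at $\hat f$. Expanding the penalty around $f^*$ gives

$$\Delta=\max_{\delta\in\mathbb R^\ell}\Big(\sum_ig_i(v_i,\delta_i)-\frac12\delta^TK^{-1}\delta\Big),\tag{14}$$

and the maximum is attained at $\hat\delta_i=\hat y_i-f^*(x_i)$.

The first lemma shows that a large gain $\Delta$ is unlikely unless there are many marginal vectors. It relies on the triangular form of $J$ in (5).

**Lemma 3** *Let $0<\beta<1/4$ and $s=2\beta/(1-2\beta)$. Then*

$$E\big[(1-s)^m e^{\beta\Delta}\big]\le1 .$$

**Proof.** Let $\Omega$ be the interior of the support of $p$. For $t\in\mathbb R$, consider the probability density

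$$p_{i,t}(v)=\frac{p(v)\,e^{\beta g_i(v,t)}}{Z_i(t)},$$

and let $U_i(v,t)$ be its distribution function. Then $U_i$ is continuously differentiable on $\Omega\times\mathbb R$, with $\partial_vU_i=p_{i,t}>0$. If $\xi$ has density $p_{i,t}$, then

$$\partial_tU_i(v,t)=\beta\operatorname{Cov}\big(1_{\{\xi\le v\}},\,\psi(\xi-b_i-t)\big).$$

Since $\psi$ is nondecreasing with values in $[-1,1]$, it follows that

$$0\le-\partial_tU_i\le2\beta\,U_i(1-U_i).$$

The hazard rate of a log-concave density is nondecreasing, and that of $p$ equals $2\rho=1$ at zero. So for $v\ge0$ in $\Omega$ one has $\Pr(v_i>v)\le p(v)$. Moreover, given $v_i>v$, the excess $v_i-v$ is stochastically dominated by a standard exponential variable. As $g_i$ is 2-Lipschitz in $v$,

$$\frac{1-U_i(v,t)}{p_{i,t}(v)}\le\frac1{p(v)}\int_v^\infty p(u)\,e^{2\beta(u-v)}\,du\le\frac1{1-2\beta}.$$

For $v\le0$, the same bound holds with $U_i$ in place of $1-U_i$. Hence

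$$0\le-\partial_tU_i\le s\,\partial_vU_i .\tag{15}$$

Let $Q_i(\cdot,t)$ be the inverse of $U_i(\cdot,t)$. By (15), $\partial_tQ_i\le s<1$, so $Q_i(u,t)-t$ is strictly decreasing in $t$. This has two consequences.

First, the derivative

$$(\log Z_i)'(t)=\beta\int_0^1\big(\psi(Q_i(u,t)-t-b_i)-a_i^*\big)\,du$$

is nonincreasing, and it vanishes at $t=0$. Since $Z_i(0)=1$, it follows that $Z_i\le1$.

Second, the locally Lipschitz map

$$\Phi:\Omega^\ell\to(0,1)^\ell,\qquad \Phi_i(v)=U_i\big(v_i,\hat\delta_i(v)\big),$$

is injective. To see this, suppose that $\Phi(v)=\Phi(v')=u$. The residuals are $r_i=Q_i(u_i,\hat\delta_i)-\hat\delta_i-b_i$, and likewise for $r_i'$. If $\hat\delta_i>\hat\delta_i'$, then $r_i<r_i'$, and so $a_i\le a_i'$ by (3). The same holds with the two data vectors interchanged. Therefore

$$(a-a')^TK(a-a')=\sum_i(a_i-a_i')(\hat\delta_i-\hat\delta_i')\le0 .$$

This forces $\hat\delta=\hat\delta'$, and then $v_i=Q_i(u_i,\hat\delta_i)=v_i'$ for every $i$.

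Almost everywhere, the derivative of $\Phi$ is $\operatorname{diag}(\partial_vU_i)+\operatorname{diag}(\partial_tU_i)J$. By (5) it is triangular. Using in turn (15), the bound $Z_i\le1$ and (14),

$$\det\frac{\partial\Phi}{\partial v}=\prod_{i\in M}(\partial_vU_i+\partial_tU_i)\prod_{i\notin M}\partial_vU_i\ \ge\ (1-s)^m\prod_ip_{i,\hat\delta_i}(v_i)\ \ge\ (1-s)^me^{\beta\Delta}\prod_ip(v_i).$$

By the area formula, the integral of the left-hand side is at most the volume of the unit cube. ■

The inequality $Z_i\le1$ is an instance of the central condition of van Erven et al. (2015). It remains to show that the gain is large.

**Lemma 4** *$E[\Delta]\ge d_0/4$ and $E[e^{-\Delta/6}]\le e^{-d_0/31}$.*

**Proof.** Let $\zeta_i=\operatorname{sign}(v_i)$ and $G(u)=\Pr(v_i>u)$. By symmetry, $E[\zeta_i1_{\{v_i>u\}}]=G(|u|)$. Hence

$$\gamma_i:=E[\zeta_i\psi(v_i-b_i)]=G(|b_i+\varepsilon|)+G(|b_i-\varepsilon|).$$

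Since $G$ is convex on $[0,\infty)$, one has $\pi_i\le\gamma_i\le1$.

Given $\zeta$, the errors are independent with densities at most 1. The function $t\mapsto E[g_i(v_i,t)\mid\zeta]$ vanishes at zero, and its derivative is $E[\psi(v_i-b_i-t)\mid\zeta]-a_i^*$. This derivative is 2-Lipschitz and equals $z_i:=\gamma_i\zeta_i$ at $t=0$. Therefore

$$E[g_i(v_i,t)\mid\zeta]\ge z_it-t^2.\tag{16}$$

Insert $\delta=(K^{-1}+2I)^{-1}z$, which depends only on $\zeta$, in (14). Then

$$E[\Delta\mid\zeta]\ge\tfrac12z^T(K^{-1}+2I)^{-1}z\ge\tfrac14z^THz .$$

Write $z^THz=\zeta^TB\zeta$, with $B_{ij}=\gamma_iH_{ij}\gamma_j$. Then $0\preceq B\preceq I$ and $\operatorname{tr}B\ge d_0$. Averaging over the independent signs proves the first claim.

For the second claim, note that $g_i(\cdot,t)$ takes values in an interval of length $2|t|$. By Hoeffding's lemma and (16), for $\beta>0$,

$$E[e^{-\beta g_i(v_i,t)}\mid\zeta]\le\exp\big(-\beta z_it+\beta t^2+\beta^2t^2/2\big).$$

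Now insert $\delta=(K^{-1}+(2+\beta)I)^{-1}z$ in (14) and use conditional independence:

$$E[e^{-\beta\Delta}\mid\zeta]\le\exp\Big(-\frac\beta2\,z^T\big(K^{-1}+(2+\beta)I\big)^{-1}z\Big)\le\exp\Big(-\frac{\beta\,\zeta^TB\zeta}{2(2+\beta)}\Big).$$

For $\beta=1/6$ the last exponent is $-\zeta^TB\zeta/26$. Lemma 5 in Appendix A completes the proof. ■

**Theorem 3** *Assume that the errors are independent with a common symmetric log-concave density $p$, and let $\rho=p(0)$. Then, for every positive definite $K$ and all $f^0$, $C$ and $\varepsilon$,*

$$\frac{d_0}8\le E[m]\le2d,\qquad \Pr\Big(m\le\frac{d_0}{60}\Big)\le e^{-d_0/100}.$$

**Proof.** The upper bound is Theorem 1. By Lemma 3 and Jensen's inequality,

$$\beta E[\Delta]\le-\log(1-s)\,E[m].$$

Letting $\beta\to0$ gives $E[\Delta]\le2E[m]$, and the lower bound on the mean follows from Lemma 4.

For $\beta=1/6$ one has $s=1/2$. The Cauchy–Schwarz inequality and the two lemmas give

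$$E[2^{-m/2}]\le E[2^{-m}e^{\Delta/6}]^{1/2}\,E[e^{-\Delta/6}]^{1/2}\le e^{-d_0/62}.$$

The tail bound follows from Markov's inequality, because $1/62-(\log2)/120>1/100$. ■

For Gaussian noise, the dependence on $f^*$ can be replaced by a condition on $f^0$.

**Corollary 1** *Let the errors be independent $N(0,\sigma^2)$, and let $\varepsilon\le\sigma$. Put $\lambda=\sigma\sqrt{\pi/2}/C$, $h=\max_i(H_\lambda)_{ii}$ and*

$$R=\min_{f\in\mathcal H}\Big(\sum_i(f(x_i)-f^0(x_i))^2+\lambda\|f\|_{\mathcal H}^2\Big).$$

*Then*

$$\frac1{80}\Big(d(\lambda)-\frac{4hR}{\sigma^2}\Big)\le E[m]\le2\,d(\lambda).$$

*If $f^0\in\mathcal H$ and $K(x,x)\le\kappa$, then $hR\le\kappa\|f^0\|_{\mathcal H}^2$ for all $C$ and $\ell$.*

**Proof.** Here $\lambda=1/w$. The function $W(b)=E[V_\varepsilon(v_1-b)-V_\varepsilon(v_1)]$ is even and convex, with $W''(b)=p(b+\varepsilon)+p(b-\varepsilon)$. Thus $W(b)\le\rho b^2$. Also $W''\ge p(\sigma)\ge\rho/2$ on $[-\sigma,\sigma]$, so $W(b)\ge\rho\sigma^2/4$ for $|b|\ge\sigma$.

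The optimality of $f^*$ gives $\sum_iW(b_i)\le\rho R$. Hence at most $4R/\sigma^2$ indices have $|b_i|>\sigma$. For all other indices, $\pi_i^2\ge\Pr(|v_1|>\sigma)^2>1/10$. Therefore $d_0\ge(d-4hR/\sigma^2)/10$, and Theorem 3 applies.

The last claim follows from $R\le\lambda\|f^0\|_{\mathcal H}^2$ and $H_\lambda\preceq K/\lambda$. ■

Under Gaussian noise, the optimism of SVR is thus never more than twice that of ridge regression with parameter $\sigma\sqrt{\pi/2}/C$. If $\varepsilon\le\sigma$ and $f^0\in\mathcal H$, the two agree up to absolute constants as soon as $d\ge8\kappa\|f^0\|_{\mathcal H}^2/\sigma^2$.

## 5. Examples

Three examples are worked out analytically. The first two specify the kernel through its Gram matrix.

### 5.1 Sharpness of the Constants

Let $f^0=0$, $\varepsilon=0$ and $K=I/w$, and let the errors be independent and uniform on $[-1/(2\rho),1/(2\rho)]$. Then $a=wy$ solves (2) with $r=0$, so $m=\ell$. Since $H_\lambda=I/(1+w\lambda)$, equality holds in (9) and (11) for every $\lambda$ and $k$. In particular, $E[m]=2d$.

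For the lower bound, let $\ell=2$, $C=1$, $f^0=0$, $\varepsilon=0$ and $K=n\mathbf 1\mathbf 1^T+I/n$, with errors as in Theorem 3. As $n\to\infty$, $d_0=d\to1$.

If $y_1>0>y_2$, then for large $n$ the solution of (2) is $a=(1,-1)^T$, and $m=0$. If $y_1>y_2>0$, it is $a_1=1$, $a_2=(y_2-n)/(n+1/n)$, and $m=1$. The other cases are symmetric, so $E[m]\to1/2$. The best constant in the lower bound on the mean therefore lies between $1/8$ and $1/2$.

### 5.2 Failure of Concentration

Under Gaussian noise, the divergence of any 1-Lipschitz estimator has variance at most $2\ell$. This follows from Theorem 2.2 of Bellec and Zhang (2021), and it covers the Lasso. For SVR the matrix $J$ is an oblique projector, and the variance can be of order $\ell^2$.

Let $C=\varepsilon=1$, let $y_1,y_2,\dots$ be independent standard Gaussian variables, and take

$$K=\ell\,\mathbf 1\mathbf 1^T+\ell^3\operatorname{diag}(0,1,\dots,1).$$

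This matrix is positive definite, and $\ell-1$ of its eigenvalues are at least $\ell^3$. Hence $d/\ell\to1$.

Put $T_c(u)=\operatorname{sign}(u)\min\{(|u|-1)_+,c\}$ and $\eta=\ell\sum_{j\ge2}a_j$. The scalar inclusion $\alpha\in\partial V_1(u-c\alpha)$ is equivalent to $c\alpha=T_c(u)$. So (2) becomes

$$\hat y_1=\eta+T_\ell(y_1-\eta),\qquad \ell^3a_j=T_{\ell^3}(y_j-\hat y_1)\quad(j\ge2).$$

These equations imply

$$|\eta|\le\ell^{-2}\sum_j|y_j|+\frac{|\hat y_1|}{\ell},\qquad |\hat y_1|\le|y_1|+2|\eta| .$$

Thus, almost surely, $\eta\to0$ and $\hat y_1\to T_\infty(y_1)$.

An index $j\ge2$ is marginal exactly when $1\le|y_j-\hat y_1|\le1+\ell^3$. By the Glivenko–Cantelli theorem, almost surely

$$\frac md\longrightarrow\Pr\big(|Z-T_\infty(y_1)|>1\ \big|\ y_1\big),$$

where $Z$ is an independent standard Gaussian variable. The limit is a nonconstant function of $y_1$. By bounded convergence, $\operatorname{Var}[m]/\ell^2$ has a positive limit.

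Theorems 2 and 3 confine $m/d$ between two positive constants with probability tending to one in this example. No theorem valid for all Gram matrices can shrink that interval to a point.

### 5.3 Dependence of the Optimism on the Noise Level

The experiment in Section 5.3 of Dinuzzo et al. (2007) uses $K(x,x')=e^{-|x-x'|/4}$ with equally spaced inputs in $[-1,1]$. Thus $K_{ij}=\alpha^{|i-j|}$, where $\alpha=e^{-1/(2\ell-2)}$.

The matrix $(1-\alpha^2)K^{-1}$ is tridiagonal, with diagonal $(1,1+\alpha^2,\dots,1+\alpha^2,1)$ and off-diagonal entries $-\alpha$. Replacing its first and last diagonal entries by $1+\alpha^2\mp\alpha$ bounds it from below and above. The two bounding matrices have eigenvalues $1+\alpha^2-2\alpha\cos(\pi j/\ell)$, with $j=0,\dots,\ell-1$ and $j=1,\dots,\ell$, respectively.

Hence $d=\operatorname{tr}(I+\lambda K^{-1})^{-1}$ lies between the left and right Riemann sums of a monotone function with values in $[0,1]$. Evaluating the corresponding integral gives

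$$\Big|\,d-\frac{\ell}{\sqrt{(1+\lambda\theta)(1+\lambda/\theta)}}\Big|\le1,\qquad \theta=\frac{1+\alpha}{1-\alpha}\sim4\ell .$$

The true function in that experiment is smooth, and so belongs to $\mathcal H$. Suppose that $\sigma\ge\max\{\varepsilon,C/\ell\}$, and that $\sqrt{C\ell/\sigma}$ exceeds a sufficiently large absolute multiple of $1+\|f^0\|_{\mathcal H}^2/\sigma^2$. Corollary 1 then gives, up to absolute constants,

$$E[m]\asymp\sqrt{\frac{C\ell}{\sigma}},\qquad op^{SVR}=\frac{2\sigma^2}{\ell}E[m]\asymp\sigma^{3/2}\sqrt{\frac C\ell}.$$

In this range the optimism grows like $\sigma^{3/2}$, which quantifies the increasing trend reported in that experiment.

## 6. Concluding Remarks

For every kernel, the expected number of marginal support vectors is at most twice the degrees of freedom of an explicit ridge regression. The factor 2 is sharp, as are its counterparts for all factorial moments. Under symmetric log-concave noise, with moderate tube width and bias, the same ridge quantity also bounds the count from below up to a constant. The order of the $C_p$ penalty can then be predicted from the kernel spectrum and the noise level before SVR is solved.

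The optimal lower constant remains undetermined, and unpenalized offset terms have not been treated. The kernel of Section 5.2 changes with the sample size, so the variance of $m$ for a fixed bounded kernel is also left open.

## Appendix A.

The following estimate was used in Lemma 4. Its proof is the decoupling argument of Rudelson and Vershynin (2013), with explicit constants.

**Lemma 5** *Let $B$ be symmetric with $0\preceq B\preceq I$, and let $\zeta$ be a vector of independent symmetric signs. Then*

$$E[\exp(-\zeta^TB\zeta/26)]\le\exp(-\operatorname{tr}B/31).$$

**Proof.** Put $\tau=1/26$, and let $S$ be a uniformly random index set independent of $\zeta$. Then

$$\zeta^TB\zeta-\operatorname{tr}B=4\,E_S\big[\zeta_S^TB_{S\bar S}\,\zeta_{\bar S}\big].$$

By Jensen's inequality,

$$E[e^{-\tau\zeta^TB\zeta}]\le e^{-\tau\operatorname{tr}B}\max_SE\big[\exp(-4\tau\,\zeta_S^TB_{S\bar S}\,\zeta_{\bar S})\big].$$

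Since $\cosh x\le e^{x^2/2}$, the last expectation does not decrease when first $\zeta_S$ and then $\zeta_{\bar S}$ are replaced by independent standard Gaussian vectors. It then equals $\prod_j(1-16\tau^2s_j^2)^{-1/2}$, where the $s_j$ are the singular values of $B_{S\bar S}$.

These satisfy $s_j\le1$ and $\sum_js_j^2\le\frac12\|B\|_F^2\le\frac12\operatorname{tr}B$. Using $-\log(1-x)\le x/(1-x)$, the product is at most

$$\exp\Big(\frac{4\tau^2}{1-16\tau^2}\operatorname{tr}B\Big)=\exp\Big(\frac{\operatorname{tr}B}{165}\Big).$$

Finally, $1/26-1/165>1/31$. ■
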